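# The number of sample quantiles needed for disease classification: minimax rates under monotone likelihood ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

A long physiological recording is often reduced to a few sample quantiles, at levels chosen from training data, before a subject is classified. This paper determines, up to constant factors, the smallest difference between two populations that such a reduction can classify reliably. There are $p$ variables, $N$ training measurements per class, $n$ measurements on the new subject and a budget of $k$ quantiles. We assume independent, identically distributed measurements within each class, a monotone likelihood ratio of unknown direction for each variable, and bounded dependence between variables. We also assume that $n\le N$ and that $p$ is at most polynomial in $n$. The minimax separation is the sum of three explicit terms, which are the costs of compression, of selection and of learning the directions. A rank-based procedure attains it. In particular, $p\lceil\log n\rceil$ quantiles always match the rate of the full recording, while $p$ quantiles do so exactly when $pn/N$ is at least of order $(\log n)^4/(\log\log n)^2$.

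**Keywords:** Quantile level selection, disease classification, minimax separation, monotone likelihood ratio, order statistics

## 1 Introduction

An electrocardiogram (ECG) monitor records many variables on each of hundreds or thousands of heartbeats. A diagnosis has to rest on far fewer numbers. Sample quantiles are attractive for this purpose, since they are easy to interpret and respond to a small proportion of abnormal beats.

Zhou et al. [1] proposed to represent each variable by one quantile, at the level that maximizes a standardized difference between healthy and diseased training data. Their theorem concerns the estimation of that level for one fixed, smooth pair of distributions. It leaves open the questions on which the approach depends. How much classification power is lost by keeping only a few quantiles? How much training data does their selection require? How should the levels be chosen jointly for many variables?

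We answer these questions in the minimax sense, under the assumptions of Section 2.1. The main one is that each variable has a monotone likelihood ratio, that is, a proper receiver operating characteristic curve in one of the two directions. No smoothness or tail condition is imposed. The lower bound applies to every rule for choosing levels and every classifier built on them.

There has been much research on parts of this problem. Estimation from selected order statistics goes back to Mosteller [2], and geometrically spaced levels are Tukey's letter values [3]. Hennig and Viroli [4] and Lai and McLeod [5] use population quantiles to classify a single vector. Two other lines of work are closest to ours.

The first concerns two *known* distributions. Bhatt et al. [6] and Pensia et al. [7] showed that quantizing each observation with $k$ thresholds raises the required sample size $n$ by a factor of order at most $\max\{1,(\log n)/k\}$, and that this is sharp. Our first term extends this law to order statistics of many variables.

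The second concerns unknown distributions and an *uncompressed* record. Gerber and Polyanskiy [8] found the trade-off between $N$ and $n$ for smooth and discrete classes; see also Kumar et al. [9]. Shi et al. [10] studied the testing of trade-off curves under monotone likelihood ratios. For shift models, Fan and Fan [11], Donoho and Jin [12] and Ingster et al. [13] analysed feature selection and classification boundaries, with no limit on the features that may be read.

To our knowledge, no earlier result gives the joint cost of learning and compression for quantile summaries. The two costs interact: in our second term the budget multiplies the product $nN$, and selection from the data gains a further logarithmic factor.

Section 2 gives the model, the procedure and the main theorem. Section 3 compares quantile budgets, and Section 4 discusses limitations. The proofs are in Appendices A and B.

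## 2 The quantile level selection procedure and its optimality

### 2.1 Model

Let $F$ (healthy) and $G$ (diseased) be distributions on $\mathbb R^p$ with continuous marginals $F_v,G_v$. We observe $N$ independent training rows from each. A new subject has a record of $n$ independent rows, all from $F$ or all from $G$.

A *$k$-quantile classifier* uses the training data to choose at most $k$ pairs $(v,r)$. For each pair it is told the $r$th smallest value of variable $v$ in the record. It then names a class. Both steps may be randomized.

Let $\mathcal P(\epsilon)$ be the set of pairs $(F,G)$ satisfying three conditions.

- **(C1)** For each $v$, the function $h_v=d(G_v-F_v)/d(G_v+F_v)$ is monotone, in a direction that may depend on $v$.
- **(C2)** Under both $F$ and $G$, $\operatorname{Var}\sum_v f_v(X_v)\le\Lambda\sum_v\operatorname{Var}f_v(X_v)$ for all square-integrable $f_v$.
- **(C3)** $\sum_v H^2(F_v,G_v)\ge\epsilon$, where $H^2(F_v,G_v)=\int(\sqrt{dF_v}-\sqrt{dG_v})^2$.

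Condition (C1) says that $dG_v/dF_v$ is monotone, with $0$ and $\infty$ allowed. It covers the mixtures MD1–MD3 of [1]. Condition (C2) holds with $\Lambda=1$ for independent variables. For a Gaussian copula it holds with $\Lambda$ equal to the largest eigenvalue of the correlation matrix [14].

Write
$$L=\lceil\log n\rceil,\quad D=pL,\quad \kappa=\min(k,D),\quad \kappa_0=\min(k,p),\quad z=\sqrt{\log(eD/\kappa)},$$
and define
$$R_1=\frac{D}{\kappa n},\qquad R_2=\frac{D}{\sqrt{\kappa\, nN\log(eD/\kappa)}},\qquad R_3=\frac{p}{(\kappa_0\, nN^3)^{1/4}}.$$

### 2.2 Procedure

Discard training rows, if necessary, so that $N\le\kappa n$. Put
$$\rho=n/N,\quad \nu=(\rho\kappa)^{-1/2},\quad \lambda=\tfrac12\min(z,1/\nu),\quad B=C_Be^{z^2},\quad \ell^*=C_\ell L,\quad M=N/24,$$
where $C_B$ and $C_\ell$ are large constants.

Split the training rows of each class into six parts of $\lfloor N/6\rfloor$ rows. A *sample of size $m$* of a variable consists of a Poisson($m$) number of its values, chosen at random and independently for each variable. A *pooled sample* is the union of samples of size $M/2$ from the two classes.

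**Scores.** A *coordinate* $i$ consists of a variable, one of its two ends (lower or upper), and a depth $\ell\in\{1,2,4,\dots\}$ with $\ell\le M/8$. We describe lower ends; upper ends are treated by reversing the order.

Take a sample of size $\rho M$ with ordered values $Z_1<Z_2<\cdots$, and a pooled reference sample $t_1<t_2<\cdots$. Set $x=\rho\ell$ and $r=\lceil x/16\rceil$, and define
$$V_i=\frac{r}{\ell\sqrt x}\,\#\{j\le\ell: Z_r\le t_j\}-e_i .$$
The constant $e_i$ makes the mean zero when the two samples are Poisson processes on $(0,\infty)$ with rates $\rho M$ and $M$. This is a truncated placement statistic [15]. The new subject's record is subsampled by choosing random *ranks*, so each score requires only one of its order statistics.

**Step 1: screening.** For a coordinate with $\ell\ge\ell^*$, let $u_i$ be the $\ell$th smallest value in a pooled sample from part 1. Let $P_i$ and $P_i'$ count the diseased and healthy values below $u_i$ in a pooled sample from part 2. With $b=\lambda/\sqrt\ell$ and independent $U_i$ uniform on $(0,1)$, put
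$$W_i^\pm=(1\pm b)^{P_i}(1\mp b)^{P_i'},\qquad \chi_i=1\{W_i^+\ge BU_i\}-1\{W_i^-\ge BU_i\}.$$

**Step 2: panels.** Form three sets of coordinates.

- $S_0$ consists of $\kappa_0$ coordinates chosen at random from the $2p$ coordinates of depth 1.
- $S_1$ includes each coordinate with $\ell<\ell^*$ independently, with probability $\min\{1,(\ell+z)/B\}$.
- $S_2$ consists of the coordinates with $\ell\ge\ell^*$ and $\chi_i\ne0$.

A panel with more than $\kappa$ members is cut down arbitrarily to $\kappa$ members.

**Step 3: weights.** Let $V'$ be the scores, computed with $\rho$ replaced by 1, of a diseased sample from part 3 against a reference from part 4. The candidate weight vectors are the restrictions of $V'$ to $S_0$, $S_1$ and $S_2$, and the restriction of $\chi$ to $S_2$. If the directions in (C1) are known, add a fifth candidate supported on $S_0$, equal to $+1$ at ends favoured by disease and $-1$ at the others. Zero vectors are dropped.

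**Step 4: classification.** For each candidate $w$, let $T_w=\sum_iw_iV_i/\|w\|_2$, with the reference taken from part 6. Evaluate it on a diseased and a healthy sample of size $\rho M$ from part 5, obtaining $T_w^+$ and $T_w^-$. Choose the $w$ that maximizes $\min(T_w^+,-T_w^-)$. Declare the new subject diseased if its value of $T_w$ is positive.

The procedure reads at most $k$ quantiles, uses only ranks, and does not depend on $\epsilon$. If a required sample or candidate is unavailable, it guesses.

### 2.3 Main result

**Theorem 1.** *Fix $\alpha,\Lambda\ge1$ and $0<\delta<1/4$. There are positive constants $c,C,n_0,C_B,C_\ell$, depending only on $\alpha,\Lambda,\delta$, such that the following holds whenever $n_0\le n\le N$, $1\le p\le n^\alpha$ and $k\ge1$. Let $R=R_1+R_2+R_3$.*

*(i) If $\epsilon\ge CR$, the procedure has both error probabilities at most $\delta$ for every pair in $\mathcal P(\epsilon)$.*

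*(ii) If $\epsilon\le cR$, every $k$-quantile classifier has an error probability of at least $1/2-\delta$ for some pair in $\mathcal P(\epsilon)$ with independent variables. For $k\ge D$, this also holds for classifiers that see the whole record.*

*(iii) If the directions in (C1) are fixed and known, (i) and (ii) hold with $R=R_1+R_2$.*

Thus $D$ is the effective number of quantile biomarkers. The term $R_1$ is the cost of reading only $\kappa$ of them, and $R_2$ is the cost of selecting and weighting them from training data. The term $R_3$ comes from abnormal beats so rare that the training data contain fewer than one per variable on average. It is then hard to learn which class they belong to.

**Remark 1.** If $F$ and $G$ are known, the minimax rate is $R_1$. The upper bound follows by simulating training data, and the lower bound for $R_1$ uses a single pair.

## 3 Comparison of quantile budgets

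We compare rates along sequences with $n\to\infty$ that satisfy the assumptions of Theorem 1. Write $R(k)$ for the rate with budget $k$. By part (ii), $R(D)$ is also the rate for the whole record.

*Case 1: as many quantiles as variables.* This is the budget used in [1]. Passing from $k=D$ to $k=p$ multiplies $R_1$ by $L$ and $R_2$ by $\sqrt{L/\log(eL)}$, and leaves $R_3$ unchanged. Hence $R(p)\le L\,R(D)$. Moreover, $R(p)=O(R(D))$ if and only if $R_1+R_2=O(R_3)$ at $k=p$. At that budget, with $\rho=n/N$,
$$R_1/R_3=L(\rho p)^{-3/4},\qquad R_2/R_3=L(\rho p)^{-1/4}/\sqrt{\log(eL)}.$$
Therefore $p$ quantiles match the full record if and only if
$$\frac{pn}{N}\gtrsim\frac{(\log n)^4}{(\log\log n)^2}.$$
If the training set consists of records of length $n$, the left side is the number of variables per training subject in one class.

*Case 2: known directions.* Here $R(k)/R(D)$ lies between $\sqrt{D/\kappa}/z$ and $D/\kappa$. A budget matches the full record if and only if $k\gtrsim p\log n$. Knowing the directions can be worth a polynomial factor. For $N=n$ and $k\ge D$, the rate is $\sqrt{p\log n}/n$ with known directions and $(\sqrt{p\log n}+p^{3/4})/n$ without them. The exponent $3/4$ also occurs in Hellinger closeness testing for discrete distributions [16].

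*Case 3: the size of the training set.* We have
$$R_2/R_1=\sqrt{\rho\kappa}/z,\qquad R_3/R_1=(\rho\kappa)^{3/4}(\kappa/\kappa_0)^{1/4}/L.$$
Since $z^2\lesssim L$ and $\kappa/\kappa_0\le L$, the second ratio is bounded whenever the first is. The rate for known distributions is therefore attained if and only if
$$N/n\gtrsim \kappa/\log(eD/\kappa).$$

## 4 Discussion

Within the model, Theorem 1 gives the order of the best possible performance of selected quantiles for every budget. The optimal procedure may spend several quantiles on one variable and none on another. We make no claim that the particular criterion of [1] attains the rate.

The constants have not been optimized, and no simulation or data analysis is reported. The model excludes serial correlation, differences between subjects of the same class, and non-monotone likelihood ratios such as that of a $t$ distribution to a normal one. All $k$ levels are chosen before the record is read. Sequential queries, the range $n>N$ and more than two categories are not treated.

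## Appendix A. Proof of the upper bounds

### A.1 Preliminaries

Below, $c$ and $C$ are positive constants depending only on $\alpha,\Lambda,\delta$. The constants $K,K_1,K_2,C_B,C_*$ are taken large, in that order, and $c,C$ never depend on $C_*$. An event is *likely* if its probability is at least $1-\delta/100$. Events whose probability tends to zero uniformly as $n\to\infty$ are ignored.

At $N=\kappa n$ we have $R_2,R_3\le R_1$, so discarding rows costs only a constant factor. Afterwards $\nu\le1$, $\kappa\nu\ge1$ and $1/2\le\lambda\le z/2$, and the number of coordinates is $d\le CD$. With $a=M\epsilon$, the hypothesis of (i) gives
$$a\ge C_*D\nu/\lambda,\qquad a\ge C_*p(\rho\kappa_0)^{-1/4}.\tag{1}$$
In (iii) only the first inequality is available. Since $z^2\le\min(CL,D/\kappa)$, that inequality implies
$$a\ge cC_*p(\rho\kappa_0)^{-1/2}.\tag{2}$$

Transform each variable so that $(F_v+G_v)/2$ is uniform on $(0,1)$. Class $\sigma$ then has density $1+\sigma h$, where $\sigma=+1$ denotes disease. At a given end, measure $u$ from that end and put $A(u)=\int_0^uh$. By (C1), $A$ has a constant sign $\phi$. The function $|A|$ is concave, vanishes at 0 and 1, and satisfies $|A(u)|\le u$.

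For a coordinate $i$ of depth $\ell$, write $\phi_i$ for this sign and define
$$\tau=\ell/M,\qquad \beta=|A(\tau)|/\tau\le1,\qquad s_i=\beta\sqrt\ell .$$
Concavity and $\tau\le1/8$ give
$$|A(u)|\ge\beta u\ \ (u\le\tau),\qquad |A(u)|\le\beta\max(2\tau,u),\qquad |A(u)|\ge\beta\tau/2\ \ (\tau/2\le u\le2\tau).\tag{3}$$

The function $g=(\phi h)_+$ is nonincreasing, and $g(\tau)\le\beta$. Hence $\int_\tau^{2\tau}g^2\le s_i^2/M$ and $\int_0^1g^2\le8\int_0^{1/8}g^2$. At depth 1, (3) also gives $\int_0^{1/M}g^2\le\int_0^{1/M}g\le2s_i/M$. The two ends account for the positive and negative parts of $h$, and $H^2\le2\int h^2$. Thus
$$a\le32\sum_{i:\,\ell=1}s_i+16\sum_is_i^2.\tag{4}$$

We make two changes that affect the procedure with probability $O(pe^{-cn})$. If a Poisson size exceeds the number of available rows, the sample is completed with fresh draws. When scores are computed at an end, the sample and the reference are kept on $[0,1/4]$ and continued on $(1/4,\infty)$ by independent Poisson processes with rates $\rho M$ and $M$.

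The following lemma is a known type of tensorization property [17].

**Lemma 1.** *Suppose that the rows of a data matrix are independent and each satisfies (C2). Let $f_v$ be a square-integrable function of column $v$ and of a randomizer used only for that column. Then $\operatorname{Var}\sum_vf_v\le\Lambda\sum_v\operatorname{Var}f_v$.*

*Proof.* Treat the independent randomizers as one more row, and reveal the rows in turn. Given the earlier rows, the $j$th martingale difference of $f_v$ is a centred function of entry $v$ of row $j$. Apply (C2) conditionally and sum over $j$. ∎

### A.2 The scores

**Lemma 2.** *For any $0<\rho\le1$ and a sample from class $\sigma$,*
$$EV_i=\sigma\phi_i\sqrt\rho\,\theta_i^\sigma\quad\text{with}\quad cs_i\le\theta_i^\sigma\le Cs_i.$$
*Moreover, $\operatorname{Var}\sum_iw_iV_i\le C\|w\|_2^2$ for every fixed $w$.*

*Proof.* Put $\Psi(u)=u+\sigma A(\min(u,1/4))$. The points $\Gamma_j=\rho M\Psi(Z_j)$ form a unit Poisson process. Let $Z^0=\Gamma_r/(\rho M)$ and $\omega=r/(\ell\sqrt x)$. Note that $r\le\ell$, $r\asymp\max(1,x)$ and $\sqrt\rho\,s_i=\beta\sqrt x$. As $t_\ell/\tau$ is an average of standard exponential variables, Jensen's inequality gives $P(t_\ell>u)\le2e^{-u/(2\tau)}$.

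*Mean.* The first $\ell$ reference points have intensity $MP(t_\ell>u)$, so
$$EV_i=\omega M\,E\int_{Z_r}^{Z^0}P(t_\ell>u)\,du,\qquad Z^0-Z_r=\sigma A(\min(Z_r,1/4)).\tag{5}$$
This gives the sign.

Suppose that $Z^0\le\tau/4$. By (3), $Z_r\le Z^0/(1+\beta)$ if $\sigma\phi=1$, and $Z_r\ge(1+\beta)Z^0$ otherwise. The range of integration then contains a subinterval of $[0,\tau/2]$ of length $\beta Z^0/2$. There the integrand is at least $1/2$, by Markov's inequality for the Poisson count. Therefore
$$|EV_i|\ge\frac{\omega\beta}{4\rho}E[\Gamma_r;\Gamma_r\le x/4]=\frac{\beta r^2}{4x^{3/2}}P(\Gamma_{r+1}\le x/4).$$
For $x\le16$ we have $r=1$, and the probability is at least $cx^2$. For $x>16$ we have $r+1\le3x/16$, and it is at least $1/4$. In both cases $|EV_i|\ge c\beta\sqrt x$.

For the reverse inequality, first let $x\le16$. A point $u$ lies between $Z_1$ and $Z^0$ with probability at most $\rho M|\Psi(u)-u|\le\rho M\beta\max(2\tau,u)$. Then (5) gives $|EV_i|\le C\omega\ell x\beta=C\beta\sqrt x$.

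Now let $x>16$. If $\beta\ge1/2$, the integral in (5) has absolute value at most $Et_\ell=\tau\le2\beta\tau$. If $\beta<1/2$, (3) gives $|Z^0-Z_r|\le2\beta(\tau+Z^0)$, and $EZ^0\le\tau$. In both cases $|EV_i|\le C\omega\ell\beta\le C\beta\sqrt x$.

*Variance.* We use the Poincaré inequality for a Poisson process with intensity measure $m$ [18, Theorem 18.7]. It states that $\operatorname{Var}f\le\int E(\Delta_uf)^2\,m(du)$, where $\Delta_uf$ is the change caused by adding a point at $u$.

With $Z_0=\Gamma_0=0$, we first claim that
$$1-Z_{r-1}/Z_r\le3(1-\Gamma_{r-1}/\Gamma_r).\tag{6}$$
If $\sigma\phi=-1$, this holds because $\Psi(u)/u$ is nondecreasing. If $\sigma\phi=1$, it holds because $2/3\le\Psi'\le2$. Indeed, the slope of $|A|$ at $u\le1/4$ is at least $-|A(u)|/(1-u)\ge-1/3$. The right side of (6) has $L^4$ norm at most $C/r$.

Adding a sample point at $u$ changes the count in $V_i$ only if $t_\ell\ge u$. The change is at most the number of $j\le\ell$ with $t_j\in[Z_{r-1},Z_r)$. Given $t_\ell$ and the sample, that number is at most one plus a binomial variable with $\ell-1$ trials and success probability at most $1-Z_{r-1}/Z_r$. By (6), its $L^4$ norm is at most $C\ell/r$. The Cauchy–Schwarz inequality yields
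$$\|\Delta_uV_i\|_2\le Cx^{-1/2}e^{-u/(8\tau)}.$$

Adding a reference point at $u$ changes the count by at most one, and only if $u<Z_r\le t_\ell$. This event has probability at most
$$E[1\{t_\ell>u\}\min(1,2\rho Mt_\ell)]\le C\min(1,x)e^{-u/(4\tau)}.$$
Since $\omega^2\min(1,x)\le C/\ell$, in this case $\|\Delta_uV_i\|_2\le C\ell^{-1/2}e^{-u/(8\tau)}$.

The two intensities are at most $2\rho M$ and $M$. For the coordinates at one end, Minkowski's inequality therefore bounds the variance by
$$C\int_0^\infty\Big(\sum_i|w_i|\tau_i^{-1/2}e^{-u/(8\tau_i)}\Big)^2du\le C\sum_{i,i'}|w_iw_{i'}|\frac{\min(\tau_i,\tau_{i'})}{\sqrt{\tau_i\tau_{i'}}}\le C\sum_iw_i^2,$$
because the depths are dyadic. Combining the two ends costs a factor 2, and Lemma 1 combines the variables. ∎

### A.3 Reduction to one good candidate

Call $w\ne0$ *good* if
$$\sqrt\rho\sum_iw_i\phi_i\theta_i^\sigma\ge K\|w\|_2\qquad\text{for }\sigma=\pm1.$$
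Given the candidates, Step 4 involves at most 15 statistics, counting those of the new subject for every candidate. By Lemma 2, it is likely that all lie within $K/4$ of their means.

Suppose this happens and some candidate is good. The chosen candidate then has $\min(T_w^+,-T_w^-)\ge3K/4$. Its mean is at least $K/2$ under disease and at most $-K/2$ under health, so the subject is classified correctly. It remains to show that a good candidate exists, apart from the failure of a few likely events.

**Lemma 3.** *Let $S$ be a set of at most $k'$ coordinates, chosen independently of parts 3 and 4. Suppose that*
$$E_S:=\sum_{i\in S}s_i^2\ge K_1\max(\sqrt{k'/\rho},1/\rho).$$
*Then it is likely that the restriction $w$ of $V'$ to $S$ is good. For $k'=\kappa$, the condition reads $E_S\ge K_1\kappa\nu$.*

*Proof.* By Lemma 2, $\sum_iw_i\phi_i\theta_i^\sigma$ has mean at least $cE_S$ and variance at most $CE_S$. Also $E\|w\|_2^2\le C(k'+E_S)$. Since $E_S\ge K_1$, Chebyshev's and Markov's inequalities make it likely that, for both $\sigma$,
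$$\frac{\sqrt\rho\sum_iw_i\phi_i\theta_i^\sigma}{\|w\|_2}\ge\frac{c\sqrt\rho\,E_S}{\sqrt{k'+E_S}}\ge c\sqrt{K_1}\ge K.\qquad∎$$

By (4), at least one of the next three cases occurs.

### A.4 First case: $\sum_{\ell=1}s_i\ge ca$

At depth 1 we have $s_i\le1$. The sums of $s_i$ and of $s_i^2$ over $S_0$ therefore have variances at most their means. By the Cauchy–Schwarz inequality, (1) and (2), the mean of $E_{S_0}$ is at least
$$c\kappa_0a^2/p^2\ge cC_*^2\max(\sqrt{\kappa_0/\rho},1/\rho).$$
Chebyshev's inequality and Lemma 3 give a good candidate.

With known directions, (2) alone shows that $\sum_{S_0}s_i$ has mean at least $c\kappa_0a/p\ge cC_*\sqrt{\kappa_0/\rho}$. It is then likely that the fifth candidate is good. The second inequality in (1) is not used again.

### A.5 Second case: $\sum_{\ell<\ell^*}s_i^2\ge ca$

Before cutting, the expected size of $S_1$ is at most $Cp(\ell^*+z\log\ell^*)/B\le C\kappa/C_B$. So it is likely that no cutting occurs.

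Let $T=K_1\kappa\nu$, and let $q_i$ be the inclusion probability. Put $y_i=s_i^2$ if $q_i=1$, and $y_i=\min(s_i^2,T)$ otherwise. Since $s_i^2\le\ell$ and $z\le B$, in both cases $q_iy_i\ge s_i^2\min(z,T)/B$.

By (1), $a/B\ge cC_*\max(\kappa\nu/z,1)$. Hence the sum of $y_i$ over the uncut panel has mean at least $cC_*\kappa\nu$. Its variance is at most $T$ times its mean. It is therefore likely that $E_{S_1}\ge T$, and Lemma 3 applies.

### A.6 Third case: $\sum_{\ell\ge\ell^*}s_i^2\ge ca$

Take $C_\ell$ large in terms of $\alpha$. Then $b\le1/2$, and a Chernoff bound gives $\tau/2\le u_i\le2\tau$ for all these coordinates, except with probability $o(1)$. Condition on such thresholds. By (3),
$$\mu_i:=M|A(u_i)|/\sqrt\ell\in[s_i/2,2s_i].$$
Write $\psi_i=\phi_i\chi_i$, so that $\psi_i=-1$ means a wrong sign.

**Lemma 4.** *For $C_B\ge256$, the following hold.*

*(a) $P(\psi_i=\pm1)\le e^{\pm\lambda\mu_i}/B$.*

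*(b) $E\psi_i\ge\{\min(e^{\lambda\mu_i},B^{1/8})-1\}/(2B)$.*

*(c) If $\lambda\mu_i\ge6\log B$, then $P(\psi_i\ne1)\le2/B^2$.*

*(d) For any functions $f_i$ of $\psi_i$, $\operatorname{Var}\sum_if_i\le C\sum_iEf_i^2$.*

*Proof.* By symmetry take $\phi_i=1$, and drop the index. The counts $P$ and $P'$ are independent Poisson variables with means $m+\mu\sqrt\ell$ and $m$, for some $m\le\ell$. Thus $EW^\pm=e^{\pm\lambda\mu}$, which proves (a).

For (b), split off from $P$ an independent Poisson variable with mean $\mu\sqrt\ell$. This writes $W^+=W_0W_1$ with independent factors and $W_1\ge1$, while $W^-$ is stochastically smaller than $W_0$. Hence
$$B\,E\psi\ge E[\min(W_0W_1,B)-\min(W_0,B)].$$
For fixed $m$, the right side increases with $\mu$, so we may assume $e^{\lambda\mu}\le B^{1/8}$. The right side is at least $E[W_0(W_1-1)(1-W_0W_1/B)]$. Now
$$EW_0=1,\quad EW_0^2\le e^{2\lambda^2}\le B^{1/2},\quad EW_1=e^{\lambda\mu},\quad EW_1^2\le e^{3\lambda\mu}.$$
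It follows that $B\,E\psi\ge(e^{\lambda\mu}-1)(1-2B^{-1/4})$, which proves (b).

For (c), we have
$$E(1/W^+)=\exp\Big(\frac{2mb^2}{1-b^2}-\frac{\lambda\mu}{1+b}\Big)\le Be^{-2\lambda\mu/3}\le B^{-3}.$$
Thus $P(W^+<B)\le B^{-2}$. Since $W^+W^-\le1$, the event $W^+\ge B$ implies $\psi=1$ unless $U\le B^{-2}$.

For (d), we use two facts. The maximal correlation of nested Poisson counts with means $m_1\le m_2$ is at most $\sqrt{m_1/m_2}$, the Poisson case of the result in [19]. For two independent pairs, the maximal correlation is the larger of the two [20].

Consider depths $\ell<\ell'$ at one end, with thresholds $u<u'$. The ratio of the mean counts is at most $2u/u'$ for the class favoured at that end. By concavity, it is at most $u/u'$ for the other class. So the correlation of the two functions is at most $\sqrt{8\ell/\ell'}$ in absolute value. Sum over the dyadic depths and the two ends, and apply Lemma 1. ∎

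Let $S=\{i:\chi_i\ne0\}$ be the panel before cutting. The restriction of $\chi$ to $S_2$ is good as soon as
$$\sum_{i\in S_2}\psi_i\theta_i^\sigma\ge K\kappa\nu\qquad(\sigma=\pm1).\tag{7}$$

*If $|S|>\kappa$.* Call $i\in S$ *poor* if $\psi_i=-1$ or $\lambda\mu_i\le K_2$. By (a), the expected number of poor coordinates is at most $2de^{K_2}/B$. Also
$$E\sum_i\mu_i1\{\psi_i=-1\}\le d/(\lambda B).$$
For large $C_B$, it is likely that these two quantities are at most $\kappa/2$ and $\kappa/\lambda$, respectively. If in addition $|S|>\kappa$, at least half of $S_2$ is not poor. The sum in (7) is then at least $(cK_2-C)\kappa/\lambda$, where $c$ and $C$ come from Lemma 2 alone. Since $1/\lambda\ge\nu$, (7) holds for large $K_2$.

*If $|S|\le\kappa$.* Now $S_2=S$. It suffices to show, without conditioning on $|S|$, that it is likely that either $E_S\ge K_1\kappa\nu$ or (7) holds with $S$ in place of $S_2$. By (1),
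$$\lambda a/B\ge cC_*\kappa\nu,\qquad a\ge C_*\kappa\nu.$$
Let $E_1,E_2,E_3$ be the sums of $\mu_i^2$ over the respective ranges
$$\mu_i\le1,\qquad 1<\mu_i<6\lambda^{-1}\log B,\qquad \mu_i\ge6\lambda^{-1}\log B.$$
Then $E_1+E_2+E_3\ge ca$. Let $\gamma>0$ be a small constant, fixed before $C_*$.

1. Suppose $E_3\ge\gamma a$. By (c) and Markov's inequality, it is likely that $S$ retains half of $E_3$. Thus $E_S\ge K_1\kappa\nu$.

2. Suppose $E_2\ge\gamma a$. In the middle range, (b) and $\lambda\ge1/2$ give $P(i\in S)\ge c\lambda\mu_i^2/B$. The number of selected coordinates in this range has mean at least $c\gamma C_*\kappa\nu$. By (d), its variance is at most $C$ times its mean. Each contributes at least $1/4$ to $E_S$, so again it is likely that $E_S\ge K_1\kappa\nu$.

3. Otherwise $E_1\ge ca$ and $E_2+E_3\le2\gamma a$. Note that $\lambda\le(z^2+4)/8\le(\log B)/8$. By (b), the sum $X=\sum_{\mu_i\le1}\psi_i\theta_i^\sigma$ satisfies
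$$EX\ge\frac cB\sum_{\mu_i\le1}\mu_i(e^{\lambda\mu_i}-1)\ge c\lambda a/B.$$
By (a) and (d), $\operatorname{Var}X\le CB^{-1}\sum_{\mu_i\le1}\mu_i^2e^{\lambda\mu_i}\le C\,EX$. So it is likely that $X\ge EX/2$. By (a), the negative terms with $\mu_i>1$ have expected total size at most $C\gamma a/B$. For small $\gamma$, it is likely that this total is at most $EX/4$. The full sum is then at least $EX/4\ge cC_*\kappa\nu$, which gives (7).

This proves (i) and the upper bound in (iii). ∎

## Appendix B. Proof of the lower bounds

It suffices to treat $R_1,R_2,R_3$ separately. Variables are independent throughout. Here $N$ is the original training size, with $\rho=n/N$ and $\nu=(\rho\kappa)^{-1/2}$.

### B.1 The terms $R_1$ and $R_2$

The construction combines a multiscale perturbation, as in [6, 7], with the sparse priors and second-moment method used in [13]. The new difficulty is that the observations are order statistics selected from the training data.

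Let $J=\lfloor\frac14\log_2n\rfloor$, $\tau_j=4^{-j}$ and $\eta\le n^{-1/2}$. Let $\xi_{vj}$ be independent Bernoulli($q$) variables, and set
$$g_v=\eta\sum_{j=1}^J\xi_{vj}2^j\,1_{(0,\tau_j]}\le2n^{-1/4}.$$
Let $G_v$ and $F_v$ have densities proportional to $1+g_v$ and $1-g_v$ on $(0,1]$. All likelihood ratios are nonincreasing, so this construction also applies when directions are known. Since $g_v=0$ on $(1/4,1]$,
$$H^2(F_v,G_v)\ge\operatorname{Var}_{F_v}\sqrt{dG_v/dF_v}\ge c\int g_v^2\ge c\eta^2\sum_j\xi_{vj}.\tag{8}$$
For $0\le l\le J$, define $(Q\xi)_{vl}=\sum_j2^{-|j-l|}\xi_{vj}$. The matrix $Q$ has row and column sums at most 3, and
$$\int_0^{\tau_l}g_v=\eta2^{-l}(Q\xi)_{vl}.\tag{9}$$

*Step 1: the posterior.* Give the classifier training Poisson processes with intensities $4N(1\pm g_v)$. Except with probability $o(1)$, the original training data can be subsampled from these. The pooled process has rate $8N$, and a point at $u$ has a class label $y=\pm1$ with mean $g_v(u)$. Let $\Sigma_{vj}$ be the sum of the labels in $(0,\tau_j]$.

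Fix all entries of $\xi$ other than $\xi_{vj}$, and let $g^0\ge0$ be $g_v$ with that entry set to zero. The likelihood ratio for setting it to one is
$$\prod_{u\le\tau_j}\Big(1+\frac{\eta2^jy}{1+yg^0(u)}\Big)\le\exp(\eta2^j\Sigma_{vj}),$$
because $y/(1+yg^0)\le y$. Suppose $q\le1/2$. Given the training data and any other entries, the probability that $\xi_{vj}=1$ is then at most
$$\pi_{vj}=\min\{1,\,2q\exp(\eta2^j\Sigma_{vj})\}.$$
By sequential coupling, the posterior is stochastically dominated by independent Bernoulli($\pi_{vj}$) variables. For $q=1$, put $\pi_{vj}=1$.

For $1\le t\le2z^2$ and large $n$, we have $t\eta2^j\le1$. The Poisson exponential formula and (9) then give
$$E\exp(t\eta2^j\Sigma_{vj})\le\exp\{8N\eta^2(t^2+6t)\}\le\exp(56t^2N\eta^2).\tag{10}$$

*Step 2: from quantiles to counts.* Condition on the training data and the chosen queries. For a query $(v,r)$, let $j\le J$ be the largest index with $r\le n\tau_j$. In variable $v$, mark $\tau_0$ and those of $\tau_{j-1},\dots,\tau_{j+2}$ whose indices lie in $\{0,\dots,J\}$.

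The marks divide the ranges of the queried variables into intervals, which we call *blocks*. Index each block by $(v,l)$, where $\tau_l$ is its right endpoint. Its length is at least $3\tau_l/4$. The set $\mathcal B$ of blocks has at most $\min\{5k,p(J+1)\}\le5\kappa$ members.

We have $n\tau_J\ge\sqrt n$. Except with probability $o(1)$, the number of record values in each $(0,\tau_l]$ is therefore within a factor 4 of $n\tau_l$, for all variables. Every queried order statistic then lies in a block on which $g_v$ is constant. Given the block counts, the values in such a block are independent and uniform. So the answers to all queries can be simulated from the block counts, up to an event of probability $o(1)$.

By subsampling, these counts can in turn be simulated from independent Poisson counts with means $4n\int_I(1+\sigma g_v)$, $I\in\mathcal B$. If $k\ge D$, we may mark every $\tau_l$ in every variable, and then the whole record can be simulated.

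*Step 3: the second moment.* Let $P_\sigma$ be the law of these Poisson counts given the training data. Let $P_0$ be their law with $\sigma=0$. For independent posterior draws $\xi,\xi'$, (9) gives
$$\int\frac{dP_\sigma^2}{dP_0}=E\exp\Big(4n\sum_{I\in\mathcal B}\frac{\int_Ig\int_Ig'}{|I|}\Big)\le E\exp\Big(6n\eta^2\sum_{(v,l)\in\mathcal B}(Q\xi)_{vl}(Q\xi')_{vl}\Big).$$
The last exponent is increasing in $\xi$ and $\xi'$, so we may replace both by independent Bernoulli($\pi$) vectors. The bilinear form in the sum has row sums at most 9.

Suppose $n\eta^2\le1/108$. A Bernoulli($\pi$) variable $\xi$ satisfies $Ee^{t\xi}\le e^{2t\pi}$ for $0\le t\le1$. Applying this first to $\xi$ and then to $\xi'$ yields
$$\int\frac{dP_\sigma^2}{dP_0}\le\exp\Big(24n\eta^2\sum_{(v,l)\in\mathcal B}(Q\pi)_{vl}^2\Big).\tag{11}$$

*Step 4: choice of parameters.* Let $c_1>0$ be small.

For $R_1$, take $q=1$ and $\eta^2=c_1/(\kappa n)$. The exponent in (11) is at most $Cc_1$. By (8), the separation is at least $cc_1R_1$.

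For $R_2$, take $q=z\nu$ and $\eta^2=c_1/(Nz^2)$. We may assume $q\le1/2$, since otherwise $R_2\le2R_1$. With $t=z^2$, Hölder's inequality gives, for every possible $\mathcal B$,
$$\sum_{\mathcal B}(Q\pi)_{vl}^2\le(5\kappa)^{1-1/t}\Big(\sum_{v,l}(Q\pi)_{vl}^{2t}\Big)^{1/t}.$$
By (10), each $\pi_{vj}$ has $L^{2t}$ norm at most $2qe^{112c_1}$. Also $(D/\kappa)^{1/t}\le e$. The expectation of the right side is therefore at most $C\kappa q^2$.

Since $n\eta^2\kappa q^2=c_1$, the exponent in (11) has expectation at most $Cc_1$. Moreover, $qpJ\ge c\sqrt D\to\infty$. Thus (8) gives separation at least $c\eta^2qpJ\ge cc_1R_2$, with prior probability $1-o(1)$.

In both cases, Markov's inequality and (11) show that the expected total variation distance between $P_{+1}$ and $P_{-1}$ is at most $\delta$ when $c_1$ is small. The two error probabilities, averaged over the prior, then sum to at least $1-\delta-o(1)$. This proves the bounds for $R_1$ and $R_2$, and completes (iii).

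### B.2 The term $R_3$

We may assume $\rho\kappa_0\ge1$, since otherwise $R_3\le R_1$. Put $\zeta=c_1(\rho\kappa_0)^{-1/4}$ and $\varpi=\zeta/N$, with $c_1$ small.

For each variable independently, choose one of the two classes at random and give it the distribution
$$\varpi\,\mathrm{Unif}(-1,0)+(1-\varpi)\,\mathrm{Unif}(0,1).$$
Give the other class $\mathrm{Unif}(0,1)$. Condition (C1) holds, and the separation is at least $p\varpi=c_1R_3$. We allow the classifier to see the whole record of every variable that it queries. There are at most $\kappa_0$ such variables.

*Step 1: reduction to ranks.* We use a Ramsey argument, as Diakonikolas et al. [21] did for closeness testing. The product Ramsey theorem [22] concerns a colouring, with finitely many colours, of the $p$-tuples of $m$-element sets of positive integers. It provides sets $H_1,\dots,H_p$ of any prescribed finite size such that all tuples whose $v$th set lies in $H_v$ have the same colour.

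For each set $I$ of variables, a classifier determines two functions. One is the probability that it queries exactly $I$, which depends on the training data. The other is the probability that it does so and declares disease, which also depends on the record's columns in $I$. Evaluate these functions on integer data by adding independent $\mathrm{Unif}(0,1)$ noise to all entries and averaging.

Take $m=2N+n$. Colour a tuple by the values of all these functions, rounded to accuracy $\gamma$, under all placements of its $v$th set in column $v$. Use the smallest $2N$ elements when that column of the record is not an argument. Apply the theorem and delete the $n$ largest elements of each $H_v$. On data with distinct entries from $H_v$ in each column $v$, every function is now within $\gamma$ of a function of the within-column ranks of its arguments.

Replace $\mathrm{Unif}(-1,0)$ and $\mathrm{Unif}(0,1)$ by the uniform laws on the lower and upper halves of $H_v$, with the noise added. This preserves (C1), the Hellinger distances and the law of the ranks. Ties among the integer parts become negligible as $|H_v|\to\infty$. Let $\gamma\to0$ along a subsequence on which the finitely many rank functions converge. The limit is a rank classifier querying at most $\kappa_0$ variables. Its errors are limits of the original classifier's errors under priors on $\mathcal P(c_1R_3)$. It therefore suffices to treat rank classifiers.

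*Step 2: the ranks of one variable.* Order the $m$ observations. Label them $+$, $-$ or $*$ according to whether they are diseased training values, healthy training values or record values. Let $1_j(\mathcal A)$ indicate that the first $j$ labels all belong to $\mathcal A$. Use the uniformly random arrangement as the reference law.

Suppose that the $m'$ observations with labels in $\mathcal A$ have the mixture distribution. Conditioning on the number of negative values shows that the likelihood ratio of the arrangement is
$$\sum_j\binom mj\varpi^j(1-\varpi)^{m'-j}1_j(\mathcal A).$$
For a subject of class $\sigma$, averaging over the choice of the mixture class gives
$$\mathcal L_\sigma=\frac{(1-\varpi)^N}2\sum_{j\ge0}b_j\big\{(1-\varpi)^n1_j(\sigma,*)+1_j(-\sigma)\big\},\qquad b_j=\binom mj\Big(\frac\varpi{1-\varpi}\Big)^j\le(4\zeta)^j.$$
In particular, $\mathcal L_\sigma\ge(1-\varpi)^{N+n}\ge1/2$.

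Consider the difference of the braces for $\sigma=+1$ and $\sigma=-1$. It vanishes for $j=0$. Its absolute value is at most $n\varpi=\rho\zeta$ if $j=1$, or if none of the first $j$ labels is $*$. Otherwise it is at most 1. Hence
$$|\mathcal L_+-\mathcal L_-|\le C\rho\zeta^2+\sum_{j\ge2}(4\zeta)^j\,1\{\text{one of the first $j$ labels is }*\}.$$

Under the reference law, the positions of the labels $*$ are independent of the training ranks. The last indicator has probability at most $j\rho$. Given any training ranks, $\mathcal L_+-\mathcal L_-$ therefore has $L^2$ norm at most $C\sqrt\rho\,\zeta^2$.

The training ranks have the same likelihood ratio under both hypotheses, and it is at least $1/2$. So the two conditional laws of the record's ranks have squared Hellinger distance at most $C\rho\zeta^4$.

Given the training ranks, the variables are independent. For any $\kappa_0$ selected variables, the squared Hellinger distance is thus at most $C\kappa_0\rho\zeta^4=Cc_1^4$. For small $c_1$, the two average errors sum to at least $1-\delta$. When $k\ge p$, the argument allows the whole record to be seen. This completes the proof of Theorem 1. ∎
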